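# The Price of Sharding and Lock-Free Reads in Asynchronous Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous learning systems split the model among servers that do not talk to each other, and they predict with coefficients of different ages. We determine what these two shortcuts cost for logistic regression and other exp-concave losses, where a sequential learner in $n$ dimensions has regret $O(n\log T)$. Let $m$ bound the delays. If the model is split among three or more isolated shards, the minimax regret is $\Theta(\sqrt{(m+1)T})$, already in dimension $O(\log T)$. Thus no per-coordinate method can exploit curvature, even without delays. If the servers pool their gradients but reads are lock-free, the minimax regret is $\Theta(\min\{\sqrt{mT},(nm^2T)^{1/3}\})$, which separates inconsistent from consistent reads. If coefficient $i$ has a fixed round-trip delay $m_i$, the minimax regret is $\Theta(\sum_i(m_i+1)\log T)$. This last rate is attained by `RevisedNewton`, an algorithm that takes Newton steps on incomplete gradients and revises them as more entries arrive.

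## 1 Introduction

Systems that train large linear models commonly give up two kinds of coordination [1, 2, 3]. Each coefficient is updated from its own gradient entries alone, so the machines holding the model (the `Updaters`) need not communicate. The machines making predictions (the `Readers`) take no locks, so the vector they read may never have existed at any one time. McMahan and Streeter [1] analyzed this fully asynchronous model by replacing each loss with its tangent plane. Regret then splits over coordinates, and their algorithm `AdaptiveRevision` obtains a data-dependent bound whose worst case, $O(\sqrt{mT})$, is optimal for linear losses.

The losses these systems minimize are not linear. The experiments of [1] use logistic regression, where the Online Newton Step [4] has regret $O(n\log T)$ on a bounded domain. The curvature of a logistic loss lies along its feature vector, so it does not split over coordinates, and linearization discards it. This leaves open whether the gap between $\log T$ and $\sqrt T$ comes from the analysis or from the architecture. We show that it comes from the architecture, and we find the cost of each shortcut up to absolute constants.

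**Problem Setting and Notation** The comparator set is the box $\mathcal X=[-R,R]^n$, scaled so that $R=1/\sqrt n$. We write $\Pi$ for coordinate-wise clipping to $\mathcal X$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^\top Hv$, and $c_{1:t}=\sum_{s\le t}c_s$. A convex loss $f$ is *curved* if at every $x\in\mathcal X$ it supplies a subgradient $g$ with $\|g\|\le1$ and

$$f(x)-f(u)\le\varphi\big(g\cdot(x-u)\big)\quad\text{for all }u\in\mathcal X,\qquad\text{where }\varphi(\rho)=\rho-\rho^2/32. \tag{1}$$

Differentiable, 1-Lipschitz, $\frac18$-exp-concave losses are curved [4, Lemma 3]. So is the logistic loss $\ln(1+e^{-z\cdot x})$, where $z$ is the feature vector times the label and $\|z\|\le1$. All our lower bounds use logistic losses, and they allow the learner to leave $\mathcal X$.

On round $t$, the `Updaters` publish a vector $w_t$, with $w_t=0$ for $t\le0$. A loss $f_t$ then arrives at a `Reader`, which predicts with

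$$x_{t,i}=w_{t-r_{t,i},\,i}$$

and computes the gradient $g_t$ at $x_t$. The entry $g_{t,i}$, tagged with $t$, is delivered at the end of round $t+d_{t,i}$. The read delays $r_{t,i}$ and update delays $d_{t,i}$ lie in $\{0,\dots,m\}$. Unless stated otherwise, an adaptive adversary chooses the losses and delays. We bound

$$\mathrm{Regret}=\max_{u\in\mathcal X}\sum_{t=1}^T f_t(x_t)-f_t(u).$$

**Levels of coordination** An algorithm is *sharded* if the coordinates are partitioned into shards, and each shard computes its coefficients from its own gradient entries. Shards may use unlimited memory and computation, know the delays, and share a clock and a random seed. The coordinate-decomposable algorithms of [1] have one shard per coordinate. An algorithm is *coordinated* if $w_t$ may depend on every entry delivered so far.

Reads are *torn* if the $r_{t,i}$ are arbitrary, and *consistent* if $r_{t,i}$ does not depend on $i$. They are *timed* if $r_{t,i}=r_i$ for known constants $r_i$. A system whose read delay for coefficient $i$ is at most $r_i$ can provide timed reads by storing stamped recent versions of that coefficient.

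**Main result and related work** The minimax expected regret for curved losses is as follows. In the last row the update delays are constants $d_i$, and $\kappa=\sum_i(1+r_i+d_i)$.

| `Updaters` | Reads | Minimax regret | Range |
|---|---|---|---|
| three equal shards, or any finer split | torn or consistent | $\Theta\big(\sqrt{(m+1)T}\big)$ | $n\ge48\ln(72T)$, $T\ge n(m+1)$ |
| coordinated | torn | $\Theta\big(\min\{\sqrt{mT},(nm^2T)^{1/3}\}\big)$ | $n\ge2$, $m\ge1$, $T\ge nm$ |
| coordinated | timed | $\Theta(\kappa\log T)$ | $T\ge(10\kappa)^3$ |

Theorems 3 and 5 give the new upper bounds, and Theorems 6, 7 and 8 give the lower bounds. Appendix A recalls two standard bounds: $O(\sqrt{(m+1)T})$ for per-coordinate gradient descent, and $O(nm\log T)$ for a coordinated learner with consistent reads.

The first row rules out regret $\mathrm{poly}(n)\,T^{1/2-c}$ for every per-coordinate or block-diagonal update rule with such a partition. In the worst case, then, linearization loses nothing for the class of algorithms studied in [1]. The other rows show what must change to do better.

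Later work extended the analysis of [1] to projections, dual averaging and out-of-order updates [5, 6], and gave general reductions for convex and strongly convex losses [7]. For exp-concave losses, regret $O(nm\log T)$ follows by running parallel copies of a learner [8, 9]. Qiu et al. [10] obtain the minimum of this rate and the square-root rate. These logarithmic bounds move whole vectors atomically, so every coordinate waits for the slowest. Our third row improves on them by a factor that can reach order $\min\{n,m\}$. Delays that depend on the action have been studied for experts and bandits [11].

Analyses of stochastic optimization with inconsistent reads [12, 13] recover the rates known for consistent reads. To our knowledge, no regret bound below $\sqrt T$ was known for exp-concave losses with torn reads, and no lower bound valid for all algorithms separated the two kinds of reads. The closest precedent for our second row is the $T^{1/3}$ trade-off between regret and Euclidean movement found by Simchowitz [14]. We show that torn reads impose such a movement cost, and we obtain the tight dependence on $n$, $m$ and $T$. Hsu et al. [15] study particular feature-sharded algorithms, whereas our first row applies to all sharded algorithms. The coupling used in its proof is an instance of joint mixability [16].

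## 2 Algorithms and Analysis

Throughout this section $m\ge1$. Both algorithms maintain unconstrained points $v_t\in\mathbb R^n$ and publish clipped values. To account for clipping, we adapt the constraint-removal idea of Cutkosky and Orabona [17]; see [18] for another way to avoid projections with exp-concave losses. Given $v$ and $\|g\|\le1$, let $\delta=\|v-\Pi v\|$ and $\nu=(v-\Pi v)/\delta$, with $\nu=0$ if $\delta=0$. Define

$$h(v,g)=\begin{cases}(g+\nu)/16&\text{if }\delta\le2,\\ \nu/(8\delta)&\text{if }\delta>2.\end{cases}$$

Entry $i$ of $h(v,g)$ depends only on $v$ and $g_i$, and $\|h(v,g)\|\le1/8$.

**Lemma 1.** *For $u\in\mathcal X$ and $\rho=h(v,g)\cdot(v-u)$, we have $\varphi\big(g\cdot(\Pi v-u)\big)\le16(\rho-\rho^2/2)$.*

*Proof.* The right side is $\varphi(16\rho)$, and $\varphi$ increases on $(-\infty,16]$. So it suffices to show $g\cdot(\Pi v-u)\le16\rho\le16$. Since $\Pi$ is the Euclidean projection, $0\le\nu\cdot(\Pi v-u)\le2$. If $\delta\le2$, then

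$$16\rho=g\cdot(\Pi v-u)+\delta(1+g\cdot\nu)+\nu\cdot(\Pi v-u),$$

which lies between $g\cdot(\Pi v-u)$ and $8$. If $\delta>2$, then $16\rho=2+2\nu\cdot(\Pi v-u)/\delta\in[2,4]$, while $g\cdot(\Pi v-u)\le2$. $\square$

Write $h_t=h(v_t,g_t)$ and $A_t=A_0+\sum_{s\le t}h_sh_s^\top$ for a positive definite $A_0$. The next lemma compares arbitrary points $v_t$ with those of a hypothetical learner. That learner sees all past gradients, but uses curvature only up to a round $\tau(t)$.

**Lemma 2.** *Let $0\le\tau(t)<t$ be non-decreasing, let $H_t=A_{\tau(t)}$, and define*

$$\hat v_t=H_t^{-1}\Big(\sum_{s\le\tau(t)}(h_s\cdot v_s)h_s-h_{1:t-1}\Big).$$

*Then for all $u\in\mathcal X$,*

$$\sum_{t=1}^T\varphi\big(g_t\cdot(\Pi v_t-u)\big)\le8\|u\|_{A_0}^2+8\sum_{t=1}^T\|h_t\|_{H_t^{-1}}^2+16\sum_{t=1}^Th_t\cdot(v_t-\hat v_t).$$

*Proof.* Let $\rho_s(u)=h_s\cdot(v_s-u)$ and $\tau(T+1)=T$. For $u\in\mathbb R^n$, put

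$$\Psi_t(u)=\sum_{s<t}\rho_s(u)-\tfrac12\sum_{s\le\tau(t)}\rho_s(u)^2-\tfrac12\|u\|_{A_0}^2 .$$

This quadratic has Hessian $-H_t$ and maximizer $\hat v_t$. Since $\Psi_{t+1}\le\Psi_t+\rho_t$,

$$\max\Psi_{t+1}\le\max\Psi_t+h_t\cdot(v_t-\hat v_t)+\tfrac12\|h_t\|_{H_t^{-1}}^2 .$$

Sum over $t$, use $\max\Psi_1=0$, and apply Lemma 1. $\square$

**Algorithm `DampedNewton`** A Newton step is long in directions of low curvature. A `Reader` that sees only some coordinates of the step may therefore be displaced in a direction of high curvature. For torn reads we limit this effect with a large initial matrix. Set $v_t=0$ for $t\le1$, and

$$v_{t+1}=v_t-A_t^{-1}h_t,\qquad w_t=\Pi v_{t-m}.$$

The vector $w_t$ uses only $g_1,\dots,g_{t-m-1}$, which have been delivered in full.

**Theorem 3.** *Let $A_0=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i\ge1$, and let $G_i=\sum_tg_{t,i}^2$. Under torn reads, `DampedNewton` has*

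$$\mathrm{Regret}\le\sum_{i=1}^n\Big(8R^2\lambda_i+\tfrac94m\sqrt{G_i/\lambda_i}\Big)+16\ln\frac{\det A_T}{\det A_0}.$$

*With every $\lambda_i=(nm^2T)^{1/3}$, this is at most $13(nm^2T)^{1/3}$.*

*Proof.* By induction, $A_tv_{t+1}=\sum_{s\le t}(h_s\cdot v_s-1)h_s$. Hence $v_t=\hat v_t$ for $\tau(t)=t-1$. The numbers $y_t=\|h_t\|^2_{A_{t-1}^{-1}}$ are at most 1, so

$$\sum_ty_t\le2\sum_t\ln(1+y_t)=2\ln(\det A_T/\det A_0).$$

Lemma 2 now gives the first and last terms of the bound, for a learner that predicts with $\Pi v_t$.

Since $|\varphi'|\le9/8$ on $[-2,2]$, predicting with $x_t$ adds at most $\frac98\sum_t|g_t\cdot(x_t-\Pi v_t)|$. Let $\Delta_t=v_{t+1}-v_t$. The Sherman–Morrison formula gives

$$\Delta_t\Delta_t^\top\preceq A_{t-1}^{-1}-A_t^{-1},\qquad\text{so}\qquad\sum_t\Delta_{t,i}^2\le1/\lambda_i .$$

Each $x_{t,i}$ is the clipped value of $v_{t-k,i}$ for some $k\le2m$. By Cauchy–Schwarz,

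$$\sum_t|g_t\cdot(x_t-\Pi v_t)|\le\sum_i\sum_{k=1}^{2m}\sum_t|g_{t,i}||\Delta_{t-k,i}|\le2m\sum_i\sqrt{G_i/\lambda_i}.$$

This proves the first claim.

For the second, let $\lambda=(nm^2T)^{1/3}$, so that $m\sqrt{nT/\lambda}=\lambda$. We have $\sum_i\sqrt{G_i}\le\sqrt{nT}$. Using $\ln(1+y)\le\sqrt y$, the log-determinant ratio is at most $n\ln(1+T/(64n\lambda))\le\frac18\sqrt{nT/\lambda}$. The total is at most $(8+\frac94+2)\lambda$. $\square$

If upper bounds $G_i$ are known, tuning each $\lambda_i$ gives regret $O\big(\sum_i(R^2m^2G_i)^{1/3}+n\log T\big)$. This is a cube-root counterpart of the per-coordinate bound $\sum_i(R^2mG_i)^{1/2}$.

**Algorithm `RevisedNewton`** With timed reads, the `Updaters` know in which round each published value will be used. The remaining difficulty is that gradients arrive in pieces, while a Newton step mixes all coordinates.

For $M\subseteq\{1,\dots,n\}$, let $H^{-M}$ be the inverse of the principal submatrix $H_{MM}$, padded with zeros. The vector $H^{-M}h$ is the Newton step obtained by filling in the missing entries of $h$ by linear regression on the entries in $M$. It reads only coordinates in $M$, and it changes only coordinates in $M$. So it can be applied without waiting for the others in either direction.

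As $M$ grows, we replace the step with a better one. Revising earlier steps is the idea behind `AdaptiveRevision` [1], and guessing missing gradients is the view of delay taken in [19].

---

**Algorithm 1** `RevisedNewton`

Set $A_0=mI$ and $B=2m$. For $jB<t\le(j+1)B$, let $\tau(t)=\max\{0,(j-1)B\}$ and $H_t=A_{\tau(t)}$. For $s<t$, let

$$M_{s,t}=\{i:\ 2\max(r_i,d_{s,i})<t-s\}.$$

In round $t-r_i$, publish as coefficient $i$ the clipped $i$th entry of

$$v_t=H_t^{-1}\sum_{s\le\tau(t)}(h_s\cdot v_s-1)h_s\;-\sum_{s=\tau(t)+1}^{t-1}H_t^{-M_{s,t}}h_s. \tag{2}$$

---

We check that $v_{t,i}$ is available in round $t-r_i$. Rounds $1\le s\le\tau(t)$ satisfy $s\le t-2m-1$, so their gradients are complete. In the second sum, a term with $2r_i\ge t-s$ vanishes in coordinate $i$. If $2r_i<t-s$, every entry $j$ with $2d_{s,j}<t-s$ satisfies $s+d_{s,j}<t-r_i$ and has arrived. The `Updaters` then know $M_{s,t}$ and the required entries of $h_s$, because they computed all of $v_s$ by round $s$. For $t\le r_i$, formula (2) gives $v_{t,i}=0$, the initial value. Thus $x_t=\Pi v_t$ on every round.

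Let $Q(H,M)=H^{-1}-H^{-M}$. Since $H^{-M}HH^{-M}=H^{-M}$, the matrix $H^{1/2}QH^{1/2}$ is an orthogonal projection. In particular, $Q\succeq0$ and $QHQ=Q$. Also $Q(H_t,M_{s,t})=0$ when $t-s>B$. Setting $h_s=0$ for $s\le0$, we get

$$v_t-\hat v_t=\sum_{k=1}^{B}Q(H_t,M_{t-k,t})\,h_{t-k}. \tag{3}$$

The next lemma, proved in Appendix B, charges this error to the number of missing coordinates. It holds however those coordinates are correlated with the rest.

**Lemma 4.** *Let $L=\ln(1+T/m)$. For every sequence with $\|h_t\|\le1/8$, every fixed $M$, and every $0\le k\le B$,*

$$\sum_{t=1}^Th_{t-k}^\top Q(H_t,M)\,h_{t-k}\le4(n-|M|)L.$$

The resulting guarantee also covers random stragglers, where different coordinates are slow on different rounds.

**Theorem 5.** *Suppose reads are timed. Suppose each vector $d_t\in\{0,\dots,m\}^n$ is drawn from one unknown distribution, independently of everything up to and including $f_t$. Its entries may be correlated, or constant. With $\kappa=\sum_i(1+r_i+\mathbb E\,d_{1,i})$, `RevisedNewton` has*

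$$\mathbb E[\mathrm{Regret}]\le8m+192\,\kappa\ln(1+T/m).$$

*Proof.* Let $M_k$ be an independent random set with the law of $M_{s,s+k}$. Let $\bar Q_{t,k}$ be the average of $Q(H_t,M_k)$ over $M_k$. Coordinate $i$ is missing from $M_{s,s+k}$ for exactly $2\max(r_i,d_{s,i})$ values of $k$, so $\sum_k\mathbb E[n-|M_k|]\le2(\kappa-n)$. Averaging Lemma 4 over $M_k$ shows that both

$$\sum_{t,k}h_t^\top\bar Q_{t,k}h_t\qquad\text{and}\qquad\sum_{t,k}h_{t-k}^\top\bar Q_{t,k}h_{t-k}$$

are at most $D=8(\kappa-n)L$. Taking $M=\emptyset$ in Lemma 4 gives $\sum_t\|h_t\|^2_{H_t^{-1}}\le4nL$.

Split (3) as $\sum_k\bar Q_{t,k}h_{t-k}+e_t$. Since $\bar Q_{t,k}\succeq0$, the two bounds above give $\sum_{t,k}h_t^\top\bar Q_{t,k}h_{t-k}\le D$.

For fixed $t$, the terms of $e_t$ are martingale differences in $s=t-k$, because $H_t$ and $h_s$ are determined before $d_s$ is drawn. Using $QHQ=Q$,

$$\mathbb E\sum_t\|e_t\|_{H_t}^2\le\mathbb E\sum_{t,k}h_{t-k}^\top\bar Q_{t,k}h_{t-k}\le D .$$

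Since $h_t\cdot e_t\le\frac12\|h_t\|^2_{H_t^{-1}}+\frac12\|e_t\|^2_{H_t}$, we have $\mathbb E\sum_th_t\cdot e_t\le2nL+D/2$. By (1) and Lemma 2, the expected regret is at most

$$8m+32nL+16(2nL+3D/2)\le8m+192\kappa L.\qquad\square$$

For example, suppose $r_i=0$ and one random entry of each gradient is delayed by $m$ rounds. Every complete gradient takes $m$ rounds to arrive, so the known bound is $O(nm\log T)$. Here $\kappa=n+m$. When all delays are constants, we can take $m\le\kappa$, and the bound is $O(\kappa\log T)$.

## 3 Lower Bounds

All three bounds hold for randomized algorithms. In each construction, unused rounds have $z=0$.

**Sharded updates** It is not enough to show each shard random noise. Curvature rewards a learner whose predictions differ from the comparator's, unless the gradients push back. If they do push back, the shards can use the response to signal to one another.

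We avoid both problems by choosing examples on which the learner and a hidden comparator make exactly the same prediction. With three shards, this can be done while each shard sees a uniformly random direction.

**Theorem 6.** *Partition the coordinates into three shards, each of size at least $k\ge16\ln(72T)$. Let $m\ge0$ and $T\ge n(m+1)$. For every sharded algorithm, there is an adversary using logistic losses and consistent reads such that*

$$\mathbb E[\mathrm{Regret}]\ge\frac1{250}\sqrt{\frac kn(m+1)T}.$$

*Proof.* We use $k$ coordinates from each shard and set all other features to zero. A subscript $b\in\{1,2,3\}$ denotes restriction to the coordinates used in shard $b$. Draw the comparator $u$ uniformly from $\{-R,R\}^n$, and let $a=\|u_b\|=R\sqrt k\le1/\sqrt3$.

Divide time into $N=\lfloor T/(m+1)\rfloor$ batches of $m+1$ rounds. Every read in a batch returns the vector $x$ published in its first round, and every round of the batch uses the same example. Update delays are zero. Let $\epsilon=\sqrt{k/(16N)}\le1$.

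*Choosing a direction.* Given $x$, define

$$\gamma_b=\frac{a}{\sqrt{a^2+\|x_b\|^2}},\qquad c_b=\gamma_b(u_b-x_b).$$

Call the batch *good* if $|u_b\cdot x_b|\le\frac12a\|x_b\|$ for all $b$. In a good batch, $\|c_b\|^2\in[a^2/2,\,3a^2/2]$, so the three lengths satisfy the triangle inequality. There are therefore orthogonal $k\times k$ matrices $O_b$ with $\sum_bO_b^\top c_b=0$. In a batch that is not good, take $O_b=I$.

Draw $\omega$ uniformly from the unit sphere of $\mathbb R^k$, and set $\omega_b=O_b\omega$. With probability $\epsilon$, make this a *signal* batch by negating each $\omega_b$ that has $\omega_b\cdot c_b<0$. Let $\zeta=(\gamma_1\omega_1,\gamma_2\omega_2,\gamma_3\omega_3)$. In a good batch,

$$\zeta\cdot(u-x)=\begin{cases}\sum_b|\omega_b\cdot c_b|&\text{in a signal batch},\\0&\text{otherwise.}\end{cases} \tag{4}$$

*Choosing an example.* We have $\|\zeta\|\le\sqrt3$ and $|\zeta\cdot x|\le3a\le\sqrt3$. By the intermediate value theorem, some $\theta\in[1,4]$ solves $\theta=1+\exp(\theta\,\zeta\cdot x/8)$. Use the example $z=\theta\zeta/8$. Then $\|z\|$, $|z\cdot x|$ and $|z\cdot u|$ are all at most 1, and the gradient at $x$ is exactly $-\zeta/8$.

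The adversary follows this process until the first batch that is not good, and plays $z=0$ from that batch on. To bound the probability of stopping, we analyze the process that never stops.

*All batches are good with probability at least $1/2$.* Fix the random seed and a shard $b$. The shard sees the gradients $-\gamma_b\omega_b/8$, and $\gamma_b$ depends only on its own coefficients. So $x_b$ is a function of the earlier values of $\omega_b$.

Given $u$ and the whole past, $\omega_b$ has density $1+\epsilon\,\mathrm{sign}(\omega_b\cdot c_b)$ relative to the uniform distribution. This density depends only on $u_b$ and the shard's own history.

Let $P_0$ be the law under which the $N$ values of $\omega_b$ are uniform and independent of each other and of $u$. The true law of $u$ and these values has a likelihood ratio $\Lambda$ relative to $P_0$, equal to the product of the densities above. Conditioning on one batch at a time gives

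$$\mathbb E_0\Lambda^2\le(1+\epsilon^2)^N\le e^{k/16}.$$

Let $E_b$ be the event that shard $b$ violates the condition for a good batch at least once. Under $P_0$, $x_b$ is independent of $u_b$. Hoeffding's inequality and a union bound give $P_0(E_b)\le2Ne^{-k/8}$. By Cauchy–Schwarz,

$$P(E_b)\le\sqrt{2Ne^{-k/16}}\le1/6 .$$

A union bound over the three shards proves the claim.

*The regret.* In a good batch, (4) gives $z\cdot u\ge z\cdot x$. The function $\ln(1+e^{-y})$ has slope at most $-1/4$ on $[-1,1]$. Each round of the batch therefore contributes at least $\zeta\cdot(u-x)/32$ to the regret against $u$.

One coordinate of a uniform unit vector has mean absolute value at least $1/\sqrt{2k}$. So the conditional expectation of this contribution is at least

$$\frac1{32}\cdot3\epsilon\cdot\frac a{\sqrt2}\cdot\frac1{\sqrt{2k}}=\frac{3\epsilon R}{64}.$$

Rounds after stopping contribute zero. The expected regret is thus at least

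$$\frac12(m+1)N\cdot\frac{3\epsilon R}{64}=\frac{3}{512}(m+1)R\sqrt{kN}.$$

Using $N\ge T/(2(m+1))$ completes the proof. $\square$

An algorithm for a finer partition is also an algorithm for three shards, so the theorem covers all per-coordinate rules. For a deterministic algorithm, fixing the adversary's coins gives a single hard sequence of examples.

**Torn reads** The next bound uses one distribution that is hard for all algorithms. At most one coefficient is stale on any round, and a fair coin decides whether it is.

**Theorem 7.** *Let $n\ge2$, $m\ge1$ and $T\ge nm$. There is a distribution over logistic losses and read delays on which every algorithm has*

$$\mathbb E[\mathrm{Regret}]\ge\tfrac1{78}\min\big\{\sqrt{mT},\,(nm^2T)^{1/3}\big\}.$$

*This holds even if the `Updaters` see each loss and its delays as soon as the round ends.*

*Proof.* Let

$$p=\lfloor n/2\rfloor,\qquad J=\lfloor T/(pm)\rfloor,\qquad q=\lceil(R^2J)^{1/3}\rceil,\qquad N=\lfloor J/q\rfloor .$$

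Form $p$ disjoint pairs of coordinates, and give each pair $N$ phases of its own. A phase consists of $q$ steps of $m$ rounds each. Call the active pair coordinates 1 and 2.

Each phase has an independent fair sign $\sigma$, and each round has an independent fair sign $\xi_t$. In step $j$ of a phase, the example is

$$z_t=\frac{\sigma}{4q}\Big(e_1+\xi_t(2q-2j+1)(e_1+e_2)\Big),$$

which has norm at most 1. We set $r_{t,1}=m$ if $\xi_t=1$. All other delays are zero.

*The learner gains nothing.* Averaging over $\xi_t$ gives

$$\mathbb E_{\xi_t}[z_t\cdot x_t]=\frac\sigma{4q}\Big((q-j+1)\,w_{t-m,1}-(q-j)\,w_{t,1}\Big).$$

Take a round $t_1$ in the first step, and sum over $t_1,t_1+m,\dots,t_1+(q-1)m$. The sum telescopes to $\sigma w_{t_1-m,1}/4$. This has mean zero, since $w_{t_1-m}$ was published before the phase began. As $\ln(1+e^{-y})\ge\ln2-y/2$, the learner's expected loss is at least $T\ln2$.

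*The comparator gains.* For each pair, let $S$ be the sum of its $N$ phase signs. Set $(u_1,u_2)=(\beta,-\beta)$ with $\beta=R\,\mathrm{sign}(S)$. Then $z_t\cdot u=\sigma\beta/(4q)$.

We use $\ln(1+e^{-y})\le\ln2-y/2+y^2/8$ and Khintchine's inequality $\mathbb E|S|\ge\sqrt{N/2}$. The expected regret from this pair is at least

$$\frac{mR\sqrt N}{8\sqrt2}-\frac{mR^2N}{128q}\ge\frac{mR\sqrt N}{13},$$

where the last step uses $R^2N\le R^2J/q\le q^2$.

Finally, $N\ge J/(2q)$ and $q\le2\max\{1,(R^2J)^{1/3}\}$, so

$$R\sqrt N\ge\tfrac12\min\{(R^2J)^{1/2},(R^2J)^{1/3}\}.$$

Substitute $R^2J\ge T/(n^2m)$ and sum over the $p\ge n/3$ pairs. $\square$

In this construction the example is correlated with the staleness, as when two `Readers` with different caches serve different populations. The correlation is unnecessary if nonsmooth losses are allowed. Replace $f_t$ by the maximum of its two versions for $\xi_t=\pm1$. This loss is curved and independent of the delays. It can only increase the learner's loss, and it leaves the comparator's loss unchanged.

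**Timed reads** The last bound shows that every coefficient must pay for its own delay. It combines the repetition argument of [8] with Shtarkov's bound [20], and is proved in Appendix B.

**Theorem 8.** *Fix constant delays $r_i$ and $d_i$, and let $\kappa=\sum_i(1+r_i+d_i)$. For $T\ge(10\kappa)^3$, there is a distribution over logistic losses on which every coordinated algorithm has $\mathbb E[\mathrm{Regret}]\ge\frac\kappa6\ln T$.*

## 4 Conclusions and Future Work

For curved losses, the design of an asynchronous system determines the growth rate of its regret. Isolated shards give $T^{1/2}$, shared gradients with lock-free reads give $T^{1/3}$, and predictable reads give $\log T$. In the last case, gradients and models need not move atomically, and the regret scales with the average delay over coordinates rather than the largest.

These are worst-case results, and our algorithms store an $n\times n$ matrix. Theorem 6 needs three shards, logarithmic dimension and, for randomized learners, an adaptive adversary. We do not know whether two shards, or a constant number of coordinates, can beat $\sqrt T$ by signaling through the loss. It is also open how much communication between shards is needed for logarithmic regret.

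## References

[1] H. B. McMahan and M. Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. *NIPS*, 2014.

[2] B. Recht, C. Ré, S. Wright, and F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. *NIPS*, 2011.

[3] J. Duchi, M. Jordan, and H. B. McMahan. Estimation, optimization, and parallelism when data is sparse. *NIPS*, 2013.

[4] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[5] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. *AAAI*, 2016.

[6] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *JMLR*, 2022.

[7] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

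[8] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

[9] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[10] H. Qiu, E. Esposito, and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. arXiv:2506.07595, 2025.

[11] D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.

[12] J. Liu and S. Wright. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM J. Optim.*, 2015.

[13] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[14] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.

[15] D. Hsu, N. Karampatziakis, J. Langford, and A. Smola. Parallel online learning. arXiv:1103.4204, 2011.

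[16] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.*, 2016.

[17] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[18] Z. Mhammedi and K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. *COLT*, 2023.

[19] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. *ICML*, 2021.

[20] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[22] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

## A Comparison with Standard Bounds

We verify two known rates in our model. In both cases the `Updaters` publish $w_t=v_{t-m}$, with $v_t=0$ for $t\le1$.

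**Gradient descent with torn reads** Let $v_{t+1}=\Pi(v_t-\eta g_t)$, which is a per-coordinate rule. Zinkevich's bound [21] gives $\sum_tg_t\cdot(v_t-u)\le1/(2\eta)+\eta T/2$. Since $|x_{t,i}-v_{t,i}|\le\eta\sum_{k=1}^{2m}|g_{t-k,i}|$, we have $\|x_t-v_t\|\le2m\eta$. Optimizing $\eta$ gives $\mathrm{Regret}\le\sqrt{(4m+1)T}$.

**Newton steps with consistent reads** Let $m\ge1$, $h_t=g_t/16$ and $A_0=mI$. Let $v_{t+1}$ be the projection of $v_t-A_t^{-1}h_t$ onto $\mathcal X$ in the norm $\|\cdot\|_{A_t}$. The analysis of [4] gives

$$\sum_t\varphi\big(g_t\cdot(v_t-u)\big)\le8m+8\sum_t\|h_t\|^2_{A_t^{-1}},\qquad\sum_t\|h_t\|^2_{A_t^{-1}}\le n\ln(1+T).$$

Projection also gives $\|v_{s+1}-v_s\|_{A_s}\le\|h_s\|_{A_s^{-1}}$. A consistent read returns $v_{t-k}$ for a single $k\le2m$, and $A_t\preceq2A_s$ when $t-s\le2m$. Hence

$$|h_t\cdot(x_t-v_t)|\le\sqrt2\,\|h_t\|_{A_t^{-1}}\sum_{s=t-2m}^{t-1}\|h_s\|_{A_s^{-1}}.$$

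These terms sum to $O(nm\log T)$ by Cauchy–Schwarz. Since $|\varphi'|\le9/8$ on $[-2,2]$, the regret is $O(nm\log T)$.

## B Remaining Proofs

### B.1 Proof of Lemma 4

Let $\Phi(A)=\ln\det A-\ln\det A_{MM}$, the log-determinant of the Schur complement of $A_{MM}$. For $j\ge0$, let $W_j$ be the set of rounds in $((j-1)B,(j+1)B]\cap[1,T]$. If $jB<t\le(j+1)B$, then $H_t$ is the matrix $A$ at the start of $W_j$, and $t-k$ is either in $W_j$ or non-positive.

Let $Y$ have rows $h_s^\top$ for $s\in W_j$. Set $K=YA^{-1}Y^\top$ and $K'=YA^{-M}Y^\top$. Then $0\preceq K'\preceq K$. Also $K\preceq I$, because $\mathrm{tr}\,K\le2B/(64m)<1$. The matrix determinant lemma and the concavity of $\ln\det$ give

$$\begin{aligned}\Phi(A+Y^\top Y)-\Phi(A)&=\ln\det(I+K)-\ln\det(I+K')\\&\ge\mathrm{tr}\big((I+K)^{-1}(K-K')\big)\\&\ge\tfrac12\mathrm{tr}(K-K')=\tfrac12\sum_{s\in W_j}h_s^\top Q(A,M)h_s .\end{aligned}$$

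The windows with even $j$ partition $\{1,\dots,T\}$, and so do those with odd $j$. The sum in the lemma is therefore at most $4(\Phi(A_T)-\Phi(A_0))$.

The Schur complement is dominated by the corresponding principal submatrix of $A_T\preceq(m+T)I$. So $\Phi(A_T)\le(n-|M|)\ln(m+T)$, while $\Phi(A_0)=(n-|M|)\ln m$. $\square$

### B.2 Proof of Theorem 8

Let $N=\lfloor T/\kappa\rfloor$. For $y\in\{-1,1\}^N$, define

$$P_\beta(y)=\prod_{k=1}^N\frac1{1+e^{-\beta y_k}},\qquad P^*(y)=\max_{|\beta|\le R}P_\beta(y),\qquad Z=\sum_yP^*(y).$$

We treat the coordinates one after another. For coordinate $i$, draw a fresh sequence $y$ from $P^*/Z$. Play $N$ batches of $b_i=1+r_i+d_i$ rounds, using the example $y_ke_i$ throughout batch $k$.

Only entry $i$ of these gradients is nonzero. Every value of coefficient $i$ read during a batch is published before the first such entry from that batch arrives. Fix the seed and the labels of the other coordinates. The average prediction $\bar x_k$ in batch $k$ is then a function of $y_1,\dots,y_{k-1}$, so $\hat P(y)=\prod_k(1+e^{-\bar x_ky_k})^{-1}$ is a probability distribution.

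By convexity, the learner loses at least $-b_i\ln\hat P(y)$. The best coefficient loses $-b_i\ln P^*(y)$. Since relative entropy is non-negative, the expected difference is at least $b_i\ln Z$. Summing over coordinates gives $\mathbb E[\mathrm{Regret}]\ge\kappa\ln Z$.

It remains to bound $Z$. As $\beta$ ranges over $[-R,R]$, the probability of a positive label covers an interval of length $\tanh(R/2)\ge0.46R$. Each integer $j$ with $j/N$ in this interval contributes

$$\binom Nj(j/N)^j(1-j/N)^{N-j}\ge1/\sqrt{2N}$$

to $Z$ [22, Lemma 17.5.1]. We have $N\ge T/(2\kappa)$, $R^2\ge1/\kappa$ and $NR\ge500$. Therefore

$$Z\ge\frac{0.46NR-1}{\sqrt{2N}}\ge0.45R\sqrt{N/2}\ge\frac{0.225\sqrt T}{\kappa}\ge T^{1/6}.\qquad\square$$
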